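# Locality Limits of Finite-Step Small-Gain Conditions for Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-step small-gain conditions for closed sets can prove synchronization, and on a sparse graph one may hope to check them from local data. We establish limits on this for networks of identical nodes with continuous couplings that vanish at agreement.

First, let each subsystem be the deviation of one node from the average. For linear nodes of spectral radius at least one and antisymmetric couplings, the number of steps is at least the smallest radius of a ball containing a majority of the nodes. Diffusively coupled orthogonal maps attain this bound on every connected graph.

Next, let the subsystems be overlapping connected clusters that cover all links. Suppose that the node map has an isolated invariant set that is not globally asymptotically stable, or that no iterate contracts large distances. Then, for all couplings, local functions and gains, some inequality needs a ball whose radius is at least a graph invariant that we call the cycle radius. On a ring this ball is the whole network. For diffusively coupled nodes sufficiently close to an orthogonal map, a one-step construction matches the bound on graphs with a cycle, up to a factor proportional to the treewidth.

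Finally, we exhibit oscillator networks for which a sum of inequalities of radius two proves synchronization, while the small-gain conditions need unbounded radius.

**Index Terms:** small-gain conditions, finite-step Lyapunov functions, synchronization, lower bounds.

## I. Introduction

Small-gain theory replaces a stability problem for a large system by one inequality per subsystem and a condition on the gains. In its finite-step version [3]–[5], which builds on [2], the inequalities compare states that are $M$ steps apart. Noroozi, Geiselhart, Grüne, Rüffer and Wirth [1] extended this method to input-to-state stability (ISS) with respect to closed sets. They proved a converse under a condition on the decay rate, and applied the method to synchronization. They also observed that the inequality for a node may need only data from nodes at most $M$ links away [1, Fig. 2]. The converse has since been extended to exponentially ISS infinite networks [6], and finite-step functions are used in distributed predictive control [7].

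When the target is a product of sets, one for each node, locality is easy to obtain. Suppose that the largest distance of a node to its target decays like $C\tau^k$, with constants independent of the network size. Then any $M$ with $C\tau^M<1$ works. Each inequality involves only a ball of radius $M$, since the other nodes can be moved into their targets without changing its left-hand side.

The set of synchronized states is not such a product. In [1] it is turned into one by subtracting the network average. We ask how local the resulting conditions can be, and whether other subsystems do better. Slow convergence does not settle this question, because the gains may be arbitrarily close to the identity.

We call a family of local functions and gains satisfying the conditions a *certificate*. For identical nodes and continuous couplings that vanish at agreement, we prove the following.

1. In the coordinates of [1], with antisymmetric couplings and linear nodes of spectral radius at least one, some ball of radius $M$ must contain more than half of the nodes. For diffusively coupled orthogonal maps this gives the exact optimal horizon on every connected graph (Theorem 3).
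2. With overlapping connected clusters that cover all links, some inequality needs a ball of radius at least the cycle radius $\rho(G)$ of the graph $G$ (Theorem 7). This holds whenever the node map has an isolated invariant set that is not globally asymptotically stable, or has no iterate that contracts large distances. No smoothness or exponential decay is assumed.
3. For diffusive coupling of sufficiently small Lipschitz perturbations of an orthogonal map, clusters reduce the horizon to one on every connected graph. Balls of radius $8$ suffice on trees, and balls of radius $6\,\mathrm{tw}(G)\rho(G)+5$ suffice otherwise, where $\mathrm{tw}$ is the treewidth (Theorem 9 and Corollary 10).
4. For one fixed limit-cycle oscillator and a family of 14-regular graphs, adding up inequalities of radius two proves synchronization at a uniform rate. Yet cluster certificates need unbounded radius (Theorem 12).

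The closest earlier work that we know of concerns discrete curvature. For linear averaging, contraction of weighted link differences is the subject of path coupling [8] and Ollivier curvature [9]. Positive curvature excludes infinite covers that preserve short cycles. See [10] for Bakry–Émery curvature and [11], [12] for Ollivier curvature. For linear averaging with weighted link differences, Theorem 7 is a variant of these discrete Myers theorems. We take the passage to a cover from this literature and from distributed computing [13].

Those arguments rely on a linear Markov operator. Here the couplings, local functions and gains are arbitrary, and the main step is a nonlinear argument showing that an instability of the node map would spread faster than one link per step. The idea that instability and finite propagation speed limit coherence is familiar in physics [14], and spectral conditions for synchronization under given smooth couplings are well known [15]. Other borrowed tools are credited where they are used.

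Section II fixes notation. Section III treats the coordinates of [1], and Section IV treats overlapping clusters. Section V contains applications, and Section VI lists what remains open.

## II. Notation

The Euclidean norm is $|\cdot|$, and $|x|_\Lambda$ is the distance from $x$ to a set $\Lambda$. We write $\Pi_r$ for the nearest-point projection onto $\{x:|x|\le r\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. Powers of maps are iterates, and $\alpha<\mathrm{id}$ means $\alpha(s)<s$ for all $s>0$.

Throughout, $G$ is a connected simple graph with $\ell\ge2$ nodes, adjacency $\sim$ and distance $d$. For a node or set of nodes $S$, let $B(S,k)$ be the set of nodes within distance $k$ of $S$. A *ball* is a set $B(i,k)$. A set of nodes is *connected* if it induces a connected subgraph.

A *tree decomposition* of $G$ is a finite tree $\mathcal T$ with nonempty sets of nodes $X_t$, $t\in\mathcal T$, called bags. Every link must lie in a bag, and the bags containing any given node must form a subtree. It follows that the bags meeting a connected set form a subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible value of $\max_t|X_t|-1$. The *treelength* $\mathrm{tl}(G)$ is the least possible value of $\max_t\max_{i,j\in X_t}d(i,j)$.

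A finite family of gains $\gamma_{\iota\kappa}\in\mathcal K_\infty\cup\{0\}$ satisfies the *small-gain condition* if
$$\gamma_{\iota_1\iota_2}\circ\gamma_{\iota_2\iota_3}\circ\cdots\circ\gamma_{\iota_r\iota_1}<\mathrm{id}\tag{1}$$
for all index sequences whose length $r$ is at most the number of indices.

**Lemma 1** ([16, Theorem 5.5], as used in [1]). *If (1) holds, there are $\sigma_\iota\in\mathcal K_\infty$ with $\sigma_\iota^{-1}\circ\gamma_{\iota\kappa}\circ\sigma_\kappa<\mathrm{id}$ for all $\iota,\kappa$.*

Let $\alpha$ be the maximum of these compositions and $\mathrm{id}/2$. After replacing each local function $W_\iota$ by $\sigma_\iota^{-1}\circ W_\iota$, we may assume that every nonzero gain equals $\alpha$. Here $\alpha\in\mathcal K_\infty$ and $\alpha<\mathrm{id}$, so $\alpha^k(s)\to0$ for every $s$. We call such a certificate *normalized*.

For a continuous map $f:\mathbb R^p\to\mathbb R^p$, a *full orbit* is a sequence $(x_k)_{k\in\mathbb Z}$ with $x_{k+1}=f(x_k)$. An *isolated invariant set* is a nonempty compact set $\Lambda=f(\Lambda)$ that has an *isolating* neighborhood, meaning that every full orbit in the neighborhood lies in $\Lambda$. Hyperbolic equilibria and hyperbolic periodic orbits are examples. The set $\Lambda$ is *globally asymptotically stable* (GAS) if it is Lyapunov stable and $|f^k(x)|_\Lambda\to0$ for all $x$.

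## III. Node Certificates

We study the oscillator network of [1, Section V-A] with identical nodes,
$$z_i(k+1)=g_i(z(k)),\qquad g_i(z):=f(z_i)+\sum_{j\sim i}\psi_{ij}(z_i,z_j),\tag{2}$$
where $z_i\in\mathbb R^p$. The maps $f$ and $\psi_{ij}$ are always continuous, and $\psi_{ij}(x,x)=0$. The target is the closed set $\Delta:=\{z:z_1=\dots=z_\ell\}$. We omit inputs. This only strengthens the lower bounds, since ISS estimates include the case of zero input.

The couplings are *antisymmetric* if $\psi_{ij}(x,y)=-\psi_{ji}(y,x)$. They are *diffusive* if $\psi_{ij}(x,y)=P_{ij}(f(y)-f(x))$, where $P$ is a symmetric stochastic matrix with $P_{ij}>0$ exactly when $d(i,j)\le1$. Diffusive couplings are antisymmetric and give
$$g_i(z)=\sum_jP_{ij}f(z_j).\tag{3}$$

By induction on $k$, the component $g^k(z)_i$ depends only on the restriction of $z$ to $B(i,k)$. In particular,
$$z_j=a\ \text{ for all }j\in B(i,k)\quad\Longrightarrow\quad g^k(z)_i=f^k(a).\tag{4}$$
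Both facts also hold on infinite graphs of bounded degree.

Write $\bar z:=\frac1\ell\sum_iz_i$ and $e_i(z):=z_i-\bar z$.

**Definition 2.** A *node certificate of horizon* $M\ge1$ consists of continuous functions $W_i:\mathbb R^p\times\mathbb R^p\to\mathbb R_{\ge0}$ and gains satisfying (1), with two properties. First, $\underline\alpha(|x|)\le W_i(x,y)\le\overline\alpha(|x|)$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$. Second, for all $i$ and $z$,
$$W_i\big(e_i(g^M(z)),\overline{g^M(z)}\big)\le\max_j\gamma_{ij}\big(W_j(e_j(z),\bar z)\big).\tag{5}$$

This is the hypothesis used for synchronization in [1], with two relaxations. Every $W_i$ may depend on the average, and (5) is required only for errors that sum to zero.

Define the *majority radius*
$$m(G):=\min\{k:\ |B(i,k)|>\ell/2\text{ for some node }i\}.$$

**Theorem 3.** *Let $f(x)=Ax$.*

1. *If $A$ has spectral radius at least one and the couplings are antisymmetric, every node certificate has horizon $M\ge m(G)$.*
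2. *If $A$ is orthogonal and the couplings are diffusive, there is a node certificate of horizon $m(G)$ with linear gains.*

*Proof. The lower bound.* Take a normalized certificate with $M<m(G)$, and put
$$U(x):=\max_j\max\{W_j(x,0),W_j(-x,0)\}.$$
Fix $i$ and $x$. Since $|B(i,M)|\le\ell/2$, there is a state $z$ that equals $x$ on $B(i,M)$, equals $-x$ on equally many other nodes, and vanishes elsewhere. Its average is zero, and stays zero because antisymmetry gives $\overline{g(z)}=A\bar z$.

By (4), $e_i(g^M(z))=A^Mx$. Hence (5) yields $W_i(A^Mx,0)\le\alpha(U(x))$. This holds for every $i$, and also with $-x$ in place of $x$, so $U(A^Mx)\le\alpha(U(x))$. It follows that $A^{kM}x\to0$ for every $x$, contrary to the assumption on $A$.

*The construction.* Let $M=m(G)$, and choose $o$ with $b:=|B(o,M)|>\ell/2$. We have
$$e_i(g^M(z))=\sum_j(P^M)_{ij}A^Me_j(z),$$
and $(P^M)_{ij}>0$ exactly when $d(i,j)\le M$. Let $\varepsilon$ be the smallest positive entry in row $o$ of $P^M$. As the errors sum to zero, the identity remains true when $\varepsilon$ is subtracted from every entry of that row. Thus
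$$|e_i(g^M(z))|\le\sum_j\Gamma_{ij}|e_j(z)|,$$
where $\Gamma_{oj}:=|(P^M)_{oj}-\varepsilon|$ and $\Gamma_{ij}:=(P^M)_{ij}$ for $i\ne o$.

Row $o$ of $\Gamma$ sums to $1-\varepsilon(2b-\ell)<1$, and the other rows sum to one. From every other node a path of positive entries leads to $o$. Hence $\Gamma$ has spectral radius less than one. The vector $w:=\sum_{k\ge0}\Gamma^k\mathbf 1$ is positive and satisfies $\Gamma w=w-\mathbf 1\le\theta w$ for some $\theta\in(0,1)$. Now (5) holds with $W_i(x,y):=|x|/w_i$ and $\gamma_{ij}:=\theta\,\mathrm{id}$. ∎

**Remark 4.** On a path or a ring, $m(G)=\lfloor(\ell+2)/4\rfloor$. If all degrees are at most $q$, then $m(G)>\log(\ell/2)/\log(q+1)$. Under the assumptions of part 1, no choice of nonlinear couplings, local functions or gains therefore keeps the horizon bounded on growing networks of bounded degree.

## IV. Cluster Certificates

A natural response to Theorem 3 is to drop the average and measure disagreement within small overlapping groups of nodes. For a connected set $S$, let
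$$\omega_S(z):=\sup\{|z_i-z_j|:\ i,j\in S,\ i\sim j\},$$
with $\sup\emptyset=0$. We write $\omega$ when $S$ is the whole graph.

**Definition 5.** Let $(S_\iota)$ be a finite family of connected sets, called *clusters*, such that every link lies in a cluster. A *cluster certificate of horizon* $M\ge1$ consists of gains satisfying (1) and continuous functions $W_\iota$, each depending only on the restriction of $z$ to $S_\iota$. For some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and all $\iota$ and $z$, they must satisfy
$$\underline\alpha(\omega_{S_\iota}(z))\le W_\iota(z)\le\overline\alpha(\omega_{S_\iota}(z)),\tag{6}$$
$$W_\iota(g^M(z))\le\max_\kappa\gamma_{\iota\kappa}(W_\kappa(z)).\tag{7}$$
The *reach* of the certificate is the least $R$ such that, for each $\iota$, some ball of radius $R$ contains $B(S_\iota,M)$ and all $S_\kappa$ with $\gamma_{\iota\kappa}\ne0$.

After normalization, $\max_\iota W_\iota$ is a max-form finite-step Lyapunov function for the measurement function $\omega$, in the sense of [1]. Reach $R$ means that each inequality (7) can be checked inside one ball of radius $R$.

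**Definition 6.** A *cover* of $G$ is a connected graph $\tilde G$ with a map $\pi:\tilde G\to G$ that sends the neighbors of each node $v$ bijectively to those of $\pi(v)$. The *sheets* over a ball $B$ are the components of the subgraph induced by $\pi^{-1}(B)$. The cover is *$R$-faithful* if, for every ball $B$ of radius $R$, it maps each sheet isomorphically onto the subgraph induced by $B$. The *cycle radius* $\rho(G)$ is the least integer $R\ge0$ for which $G$ has no infinite $R$-faithful cover.

Below the cycle radius, balls do not suffice to tell $G$ from an infinite graph obtained by unrolling its long cycles. The cycle radius is at most the radius of $G$. It is zero for trees and $\lfloor\ell/2\rfloor$ for rings (see Section V).

**Theorem 7.** *Assume that $f$ has at least one of the following properties.*

- **(H1)** *It has an isolated invariant set that is not GAS.*
- **(H2)** *There are no integer $K\ge1$ and constant $C$ such that*
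$$|f^K(a)-f^K(b)|\le\tfrac12|a-b|+C\qquad\text{for all }a,b\in\mathbb R^p.\tag{8}$$

*Then, for any couplings in (2), every cluster certificate has reach at least $\rho(G)$.*

Property (H1) holds, for instance, if $f$ has an unstable hyperbolic periodic orbit or two asymptotically stable equilibria. Property (H2) holds for linear maps of spectral radius at least one. The couplings need not be antisymmetric.

The proof starts by transferring the certificate to an infinite network.

**Lemma 8.** *Suppose that (2) has a cluster certificate of horizon $M$ and reach $R<\rho(G)$. Normalize it and put $\beta(s,k):=\underline\alpha^{-1}\circ\alpha^k\circ\overline\alpha(s)$. Then there is a network $\tilde g$ of the form (2), with the same $f$, on an infinite connected graph of bounded degree, such that*
$$\omega(\tilde g^{kM}(z))\le\beta(\omega(z),k),\tag{9}$$
$$|\tilde g^{kM}(z)_v-f^{kM}(z_v)|\le3kM\,\beta(2\omega(z),k)\tag{10}$$
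*for all $k\ge0$, all nodes $v$ and all states $z$ with $\omega(z)<\infty$.*

*Proof.* Take an infinite $R$-faithful cover $\pi:\tilde G\to G$, and couple adjacent nodes $u,v$ by $\psi_{\pi(u)\pi(v)}$. Let $B_\iota$ be the ball of radius $R$ provided by Definition 5.

*The estimate (9).* A *lift* of $S_\iota$ is a map $\lambda:S_\iota\to\tilde G$ that preserves adjacency and satisfies $\pi\circ\lambda=\mathrm{id}$. Put
$$\tilde V(z):=\sup_{\iota,\lambda}W_\iota(z\circ\lambda).$$
Each link of $\tilde G$ projects into some $S_\iota$. It lies in one sheet over $B_\iota$, and hence in the image of a lift of $S_\iota$. Thus (6) gives
$$\underline\alpha(\omega(z))\le\tilde V(z)\le\overline\alpha(\omega(z)).$$

Fix a lift $\lambda$ of $S_\iota$. Its image is connected, so it lies in one sheet over $B_\iota$, and $\lambda$ extends to an isomorphism of $B_\iota$ onto that sheet. Let $y$ be a state on $G$ with $y=z\circ\lambda$ on $B_\iota$.

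If all neighbors of a node $i\in B_\iota$ lie in $B_\iota$, then $\lambda$ maps them onto all neighbors of $\lambda(i)$. Since $B(S_\iota,M)\subset B_\iota$, induction on $k\le M$ gives
$$\tilde g^k(z)_{\lambda(i)}=g^k(y)_i\qquad\text{for }i\in B(S_\iota,M-k).$$
Moreover, $\lambda$ restricts to a lift of every $S_\kappa$ with $\gamma_{\iota\kappa}\ne0$. Therefore (7) yields
$$W_\iota(\tilde g^M(z)\circ\lambda)=W_\iota(g^M(y))\le\alpha(\tilde V(z)).$$
So $\tilde V(\tilde g^M(z))\le\alpha(\tilde V(z))$, and iteration proves (9).

*The estimate (10).* Let $n:=kM$ and $s:=\omega(z)$. Define a new state on $\tilde G$ by
$$y_u:=z_v+\Pi_{r(u)}(z_u-z_v),\qquad r(u):=s\max\{0,\,2n-d(u,v)\}.$$
Then $y=z$ on $B(v,n)$, and $y_u=z_v$ whenever $d(u,v)\ge2n$. Also $\omega(y)\le2s$, because $|\Pi_r(x)-\Pi_{r'}(x')|\le|x-x'|+|r-r'|$.

As $\tilde G$ is infinite, connected and of bounded degree, it has a node $w$ with $d(v,w)=3n$. We have $\tilde g^n(y)_v=\tilde g^n(z)_v$, and (4) gives $\tilde g^n(y)_w=f^n(z_v)$. Applying (9) to $y$ and summing along a shortest path from $v$ to $w$ proves (10). ∎

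*Proof of Theorem 7.* Suppose that some certificate has reach less than $\rho(G)$, and apply Lemma 8. We show that both (H2) and (H1) fail.

*a) Large distances contract.* Choose $k\ge1$ with $\beta(1,k)\le\frac12$, and let $K:=kM$. Given $a\ne b$, put $n:=\lceil|a-b|\rceil$ and choose nodes $v,w$ at distance $n$. The state
$$z_u:=a+\min\{1,d(u,v)/n\}\,(b-a)$$
has $z_v=a$, $z_w=b$ and $\omega(z)\le1$. We use (9) along a shortest path from $v$ to $w$, and (10) at its two ends. This gives
$$|f^K(a)-f^K(b)|\le n/2+6K\beta(2,k).$$
Since $n\le|a-b|+1$, inequality (8) holds, and (H2) fails.

From now on let $F:=f^K$ and $\chi:=\beta(\cdot,0)\in\mathcal K_\infty$. For an initial state $z$, write $z(j):=\tilde g^{jK}(z)$. If $\omega(z)\le s$, then (9) and (10) give, for all $j\ge0$ and all $v$,
$$\omega(z(j))\le\chi(s),\qquad|z_v(j+1)-F(z_v(j))|\le3K\chi(2\chi(s)).\tag{11}$$

*b) Every isolated invariant set $\Lambda$ of $F$ is stable.* Suppose that $\Lambda$ is unstable. For sufficiently small $\varepsilon>0$, the compact set $N:=\{x:|x|_\Lambda\le2\varepsilon\}$ is isolating, and there are points arbitrarily close to $\Lambda$ whose forward orbits leave $N$.

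Call a sequence a *$\delta$-chain* if $|x_{j+1}-F(x_j)|\le\delta$ for all $j$. There are an integer $T\ge1$ and a number $\delta>0$ with the following property:

$(\ast)$ Every $\delta$-chain $x_{-T},\dots,x_T$ in $N$ satisfies $|x_0|_\Lambda<\varepsilon$.

Otherwise, take counterexamples with $T\to\infty$ and $\delta=1/T$. A diagonal subsequence converges to a full orbit in $N$ with $|x_0|_\Lambda\ge\varepsilon$, which is impossible.

Put $D:=2KT$, and choose $s\in(0,\delta]$ so small that
$$D\chi(s)\le\varepsilon,\qquad3K\chi(2\chi(s))\le\delta.$$
Pick $a\in\Lambda$, a point $b$ with $|a-b|\le s$, and a time $j_0$ with $F^{j_0}(b)\notin N$. Fix a node $o$. Start the network at $b$ on $B(o,Kj_0)$ and at $a$ everywhere else.

For $j<0$, define $z_v(j):=a_j$, where $(a_j)_{j\le0}$ is a backward orbit in $\Lambda$ with $a_0=a$. By (11) and $s\le\delta$, each sequence $(z_v(j))_{j\in\mathbb Z}$ is a $\delta$-chain. Let $\tau(v)\in[0,\infty]$ be the first time at which it lies outside $N$. By (4), $\tau(o)\le j_0$.

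Suppose that $\tau(v)<\infty$ and $d(v,w)\le D$. At time $\tau(v)$ the states of $v$ and $w$ differ by at most $D\chi(s)\le\varepsilon$. Hence $|z_w(\tau(v))|_\Lambda>\varepsilon$. Applying $(\ast)$ to the chain of $w$, centered at time $\tau(v)$, gives
$$\tau(w)\le\tau(v)+T.$$
Now take any $n\ge1$ and a node $w$ with $d(o,w)=nD$. Repeating the last estimate along a shortest path yields $\tau(w)\le j_0+nT$.

On the other hand, (4) gives $z_w(j)=F^j(a)\in\Lambda$ whenever $j\ge0$ and $Kj+Kj_0<nD$. Thus $\tau(w)\ge2nT-j_0$. The two bounds contradict each other when $nT>2j_0$.

*c) Every isolated invariant set $\Lambda$ of $F$ attracts all orbits.* We use the dual repeller construction of Conley [17]. By (8), $|F(x)|\le|x|/2+C'$ for some $C'$. So every forward orbit is bounded, and each of its limit points lies on a full orbit consisting of limit points.

By b), an orbit starting near $\Lambda$ stays in a compact isolating neighborhood, and therefore converges to $\Lambda$. Consequently, the basin of attraction of any isolated invariant set of $F$ is open.

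Let $Z$ be the complement of the basin of $\Lambda$, and suppose that $Z\ne\emptyset$. The set $Z$ is closed, and $x\in Z$ if and only if $F(x)\in Z$. Let $\Lambda'$ be the union of all bounded full orbits in $Z$. These orbits lie in $\{|x|\le2C'\}$, so $\Lambda'$ is compact by a diagonal argument. It satisfies $F(\Lambda')=\Lambda'$ and contains the limit points of every forward orbit in $Z$. In particular, it is nonempty and its basin is exactly $Z$.

Take a bounded neighborhood of $\Lambda'$ at positive distance from $\Lambda$. A full orbit in this neighborhood does not converge to $\Lambda$, so it lies in $Z$ and hence in $\Lambda'$. Thus $\Lambda'$ is isolated, and its basin $Z$ is open. This contradicts the connectedness of $\mathbb R^p$.

*d) Return to $f$.* Let $\Lambda$ be an isolated invariant set of $f$ with isolating neighborhood $N$. Then $\bigcap_{j=0}^{K-1}f^{-j}(N)$ isolates $\Lambda$ for $F$. By b) and c), $\Lambda$ is GAS for $F$. The maps $f,\dots,f^{K-1}$ are continuous and preserve the compact set $\Lambda$, so $\Lambda$ is also GAS for $f$. Hence (H1) fails. ∎

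We now turn to upper bounds. In contrast to Theorem 3, overlapping clusters make a single step sufficient.

**Theorem 9.** *For every $G$, every $p$ and every matrix $P$ as in (3), there is $\eta>0$ with the following property. Let $f(x)=Qx+h(x)$, where $Q$ is orthogonal and $h$ has Lipschitz constant at most $\eta$. Then the diffusive network (3) has a cluster certificate with horizon one, linear gains and reach at most $3\,\mathrm{tl}(G)+5$.*

*Proof. a) A maximum of local terms that decreases in one step.* The idea resembles Bernstein's method for gradient estimates. Let $L:=I-P$, acting on the node index. Since $L$ is symmetric, the seminorms $\max_i|(Lz)_i|$ and $\max_i|(L^2z)_i|$ both have kernel $\Delta$. So there is $c>0$ such that
$$\max_i|(Lz)_i|<c\max_i|(L^2z)_i|\qquad\text{for all }z\notin\Delta.$$
Define
$$Y_i(z):=\big((Lz)_i,\ c(L^2z)_i\big),\qquad V(z):=\max_i|Y_i(z)|.$$
The vector $Y_i(z)$ depends only on $z$ in $B(i,2)$, and $V$ is a seminorm with kernel $\Delta$. As $P$ commutes with $L$, we have $Y_i(Pz)=\sum_jP_{ij}Y_j(z)$. Hence $V(Pz)\le V(z)$.

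Suppose that $|Y_i(Pz)|=V(z)>0$ for some $i$. By strict convexity of the Euclidean ball, the vectors $Y_j(z)$, $j\in B(i,1)$, are all equal and have norm $V(z)$. Then $Lz$ is constant on $B(i,1)$, so $(L^2z)_i=0$. This gives the contradiction
$$V(z)=|(Lz)_i|<c\max_j|(L^2z)_j|\le V(z).$$
By compactness of the unit sphere of $V$ modulo $\Delta$, there is $\theta_0\in(0,1)$ with $V(Pz)\le\theta_0V(z)$ for all $z$.

Applying $Q$ at every node preserves $V$. Applying $h$ at every node multiplies $\omega$ by at most $\eta$. Since $V$ and $\omega$ are equivalent seminorms, it multiplies $V$ by at most $C_0\eta$, with $C_0$ independent of $f$. For small $\eta$ we obtain
$$V(g(z))\le\theta V(z),\qquad\theta:=\theta_0(1+C_0\eta)<1.\tag{12}$$

*b) Localization of the gains.* We glue local states along a tree, as is done for acyclic databases [18]. Take a tree decomposition $(X_t)_{t\in\mathcal T}$ whose bags have diameter at most $D:=\mathrm{tl}(G)$. Choose $o_t\in X_t$, and put
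$$X_t^+:=B(X_t,2),\qquad S_t:=B(o_t,D+2)\supset X_t^+,$$
$$W_t(z):=\min\{V(y):\ y=z\text{ on }S_t\}.$$
The minimum exists because $V$ is a norm modulo $\Delta$. The function $W_t$ is a seminorm of the restriction of $z$ to $S_t$, and it vanishes exactly when that restriction is constant. So (6) holds with linear bounds. The sets $S_t$ are connected and cover all links.

Fix $t$ and $z$. Let $\mathcal T_t$ be the subtree of those $s$ for which $X_s$ meets $B(o_t,D+3)$. For $s\in\mathcal T_t$, let $y^s$ attain the minimum that defines $W_s(z)$. For $r\in\mathcal T$, let $n(r)$ be the nearest vertex of $\mathcal T_t$. Define a state $y$ by
$$y:=y^{n(r)}\quad\text{on }X_r^+,\qquad r\in\mathcal T.$$

To see that $y$ is well defined, let $i\in X_r^+\cap X_{r'}^+$ with $n(r)\ne n(r')$. The path from $r$ to $r'$ passes through $n(r)$ and $n(r')$. The indices $s$ with $i\in X_s^+$ form a subtree, since they are those for which $X_s$ meets $B(i,2)$. Thus $i\in X_{n(r)}^+\cap X_{n(r')}^+$, and both prescriptions give $y_i=z_i$.

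Each node of $B(o_t,D+3)$ lies in a bag of $\mathcal T_t$. So $y=z$ on this ball, and $g(y)=g(z)$ on $S_t$. Each ball $B(i,2)$ lies in some $X_r^+$, and then $|Y_i(y)|\le V(y^{n(r)})=W_{n(r)}(z)$. With (12), this gives
$$W_t(g(z))\le V(g(y))\le\theta V(y)\le\theta\max_{s\in\mathcal T_t}W_s(z).$$
This is (7) with $\gamma_{ts}=\theta\,\mathrm{id}$ for $s\in\mathcal T_t$ and $\gamma_{ts}=0$ otherwise. These gains satisfy (1). Finally, $s\in\mathcal T_t$ implies $d(o_t,o_s)\le2D+3$, so $S_s\subset B(o_t,3D+5)$. ∎

**Corollary 10.** *In the setting of Theorem 9, assume also (H1) or (H2). Let $R^*$ be the least reach of a cluster certificate. If $G$ is a tree, then $R^*\le8$. Otherwise,*
$$\rho(G)\le R^*\le6\,\mathrm{tw}(G)\,\rho(G)+5.$$

*Proof.* A tree has treelength one. For other graphs, combine Theorems 7 and 9 with Lemma 14 in the appendix. ∎

For these networks, on graphs of bounded treewidth, the cycle radius thus determines the best possible locality up to constants.

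## V. Applications

### A. Rings, tori and graphs of large girth

**Lemma 11.** *Suppose that $G$ has an infinite cover in which distinct nodes with the same image are at distance at least $n$. This cover is $R$-faithful whenever $2R+2\le n$. In particular, $\rho(G)\ge\lfloor n/2\rfloor$.*

*Proof.* By path lifting, $\pi^{-1}(B(i,R))$ is the union of the balls $B(v,R)$ with $\pi(v)=i$, and each of them maps onto $B(i,R)$. If $2R+2\le n$, these balls are disjoint, no link joins two of them, and $\pi$ is injective on each. Every link within $B(i,R)$ therefore lifts to a link within each of these balls. ∎

Covering a ring by the infinite path gives $\rho(G)=\lfloor\ell/2\rfloor$, the radius of the ring. Covering a discrete torus of side $n\ge3$ by the integer lattice gives $\rho(G)\ge\lfloor n/2\rfloor$. The same bound holds for every graph of finite girth $n$, by taking its universal cover.

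For diffusively coupled integrators or harmonic oscillators, the least reach is therefore at most $8$ on a path of any length. Adding the one link that closes the ring makes it exactly $\lfloor\ell/2\rfloor$, and no redesign of the couplings in (2) lowers it.

### B. Limit-cycle oscillators

Let $Q$ be a rotation of $\mathbb R^2$, let $0<\eta<1$, and define
$$f_\eta(x):=Q\big((1-\eta)x+2\eta\,\Pi_1(x)\big).\tag{13}$$
The radius evolves by $r\mapsto\min\{(1+\eta)r,\ (1-\eta)r+2\eta\}$. Thus the circle of radius two attracts every nonzero orbit. The origin is an unstable isolated invariant set, so (H1) holds.

The map $2\Pi_1-\mathrm{id}$ is nonexpansive, so $f_\eta-Q$ has Lipschitz constant at most $\eta$. Hence Theorem 7 applies to (13) for every $\eta\in(0,1)$. Corollary 10 applies once $\eta$ is small enough for the given network.

### C. Sums versus maxima

The dissipative and max forms of a Lyapunov function for the composite system are shown to be equivalent in [1]. For local verification, however, adding inequalities can succeed where taking maxima fails. Let
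$$E(z):=\sum_{\{i,j\}:\,i\sim j}|z_i-z_j|^2,$$
and let $(\mathcal Lz)_i:=\sum_{j\sim i}(z_i-z_j)$.

**Theorem 12.** *Let $f$ be the oscillator (13) with $\eta=1/50$. For every integer $R\ge1$ there is a connected 14-regular graph on which the network (3), with $P=I-\mathcal L/28$, has both of the following properties.*

1. *The function $0.99E(z)-E(g(z))$ is a sum of nonnegative terms, each depending only on a ball of radius two. In particular, $E(g^k(z))\le0.99^kE(z)$.*
2. *No cluster certificate has reach at most $R$.*

*Proof. The graphs.* The Bruhat–Tits building of $\mathrm{PGL}_3(\mathbb F_2((t)))$ has an infinite connected 14-regular graph as its 1-skeleton. The neighbors of each node induce the Heawood graph, which is 3-regular and has smallest positive Laplacian eigenvalue $\mu:=3-\sqrt2$. A finitely generated linear group of automorphisms acts simply transitively on the nodes [19].

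By Malcev's theorem, finitely generated linear groups are residually finite. So some normal subgroup of finite index contains no nontrivial element that moves a chosen node by less than $2R+2$. By normality and transitivity, the same holds for every node.

Let $G$ be the quotient by this subgroup. Lemma 11 gives $\rho(G)\ge R+1$, so Theorem 7 proves property 2. The cover is also 1-faithful, so the neighbors of each node of $G$ induce the Heawood graph.

*The local inequalities.* We use the method of Garland and Żuk [20], [21]. Put $x_i:=f(z_i)$ and $y:=\mathcal Lx$. The eigenvalue bound for the neighbors of $i$ states that
$$q_i:=\sum_{\substack{\{j,k\}:\,j\sim k\\ j\sim i,\ k\sim i}}|x_j-x_k|^2-\mu\Big(\sum_{j\sim i}|x_j-x_i|^2-\frac{|y_i|^2}{14}\Big)\ge0.$$
Indeed, the bracket is the sum of the squared deviations of these neighbors from their mean. Every link lies in three triangles, so
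$$\sum_iq_i=(3-2\mu)E(x)+\frac{\mu}{14}\sum_i|y_i|^2.$$

In the following sums, $\{i,j\}$ runs over the links. Expanding $E(x-y/28)$ and using $E(y)=28\sum_i|y_i|^2-\sum_{\{i,j\}}|y_i+y_j|^2$ gives
$$E(g(z))=E(x)-\frac1{28}\sum_i|y_i|^2-\frac1{784}\sum_{\{i,j\}}|y_i+y_j|^2.$$
With $\theta:=3/(2\mu)<0.95$, the last two identities combine to
$$\begin{aligned}0.99E(z)-E(g(z))={}&\sum_{\{i,j\}}\big(0.99|z_i-z_j|^2-\theta|x_i-x_j|^2\big)\\&+\frac1{2\mu}\sum_iq_i+\frac1{784}\sum_{\{i,j\}}|y_i+y_j|^2.\end{aligned}$$
The terms of the first sum are nonnegative, because $f$ has Lipschitz constant at most $1.02$ and $0.95\cdot1.02^2<0.99$. Every term depends only on $z$ in $B(i,2)$. This proves property 1. ∎

### D. Saturated integrators

One might expect Theorem 7 to hold whenever the uncoupled nodes fail to synchronize. The next example shows that this is false. It also shows that the lower bound for integrators on rings depends on the target set being noncompact.

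**Example 13.** On a ring, take $p=1$, $f=\Pi_1$ and
$$g_i(z)=\tfrac14f(z_{i-1})+\tfrac12f(z_i)+\tfrac14f(z_{i+1}).$$
Every point of $[-1,1]$ is an equilibrium of $f$, and on $[-1,1]^\ell$ the network performs ordinary linear averaging. Take the links as clusters. Put $\varphi(t):=2-t^2$, and assign to each link the function
$$W(a,b):=\max\left\{\frac{|f(a)-f(b)|}{\varphi\big((f(a)+f(b))/2\big)},\ \frac{|a-b|}2\right\}.$$
Then $|a-b|/2\le W(a,b)\le|a-b|$. For $a,b\in[-1,1]$, the first term attains the maximum.

Consider four consecutive nodes, with saturated states $x_0,\dots,x_3$. Let $s$ be the largest value of $W$ on their three links. For $j=1,2,3$, put $\delta_j:=x_j-x_{j-1}$ and $t_j:=(x_j+x_{j-1})/2$, so that $|\delta_j|\le s\varphi(t_j)$.

After one step, the middle link has difference $\bar\delta$ and midpoint $\bar t$, where bars denote averages with weights $\frac14,\frac12,\frac14$. Since $t_3-t_1=2\bar\delta$, the weighted variance of the $t_j$ is at least $(t_3-t_1)^2/8=\bar\delta^2/2$. Hence
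$$|\bar\delta|\le s\big(\varphi(\bar t)-\bar\delta^2/2\big).$$
The new value of $W$ on the middle link is $s'=|\bar\delta|/\varphi(\bar t)$. As $\varphi(\bar t)\ge1$, we get $s'\le s(1-s'^2/2)$. This implies $s'\le s$, and then $s'+s'^3/2\le s$.

Thus (7) holds with $M=1$, where the nonzero gains equal the inverse of $r\mapsto r+r^3/2$. This certificate has reach at most two on rings of every length. Without saturation, the least reach is $\lfloor\ell/2\rfloor$.

## VI. Conclusions and Outlook

For diffusively coupled orthogonal maps, the synchronization conditions of [1], in the form of Definition 2, need exactly $m(G)$ steps. Overlapping clusters reduce this to one step. Under (H1) or (H2), however, no couplings, local functions or gains bring the reach below the cycle radius. For the networks of Corollary 10, this bound has the right order on graphs of bounded treewidth. Theorem 12 shows that the obstruction can persist even when synchronization is uniformly fast and has a local proof by summation.

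Three questions remain open. We do not know whether the treewidth factor in Corollary 10 can be removed. Theorem 3 uses linear node dynamics to keep the average at zero, and its extension to nonlinear nodes is unsettled. Finally, the constants $\eta$ and $\theta$ in Theorem 9 depend on the network, and we have not determined the best rate that a certificate of given reach can prove.

## Appendix

The following lemma adapts an argument of Coudert, Ducoffe and Nisse [22]. They bound the treelength by the treewidth and the length of the cycles needed to generate the cycle space.

**Lemma 14.** *If $G$ contains a cycle, then $\mathrm{tl}(G)\le2\,\mathrm{tw}(G)\,\rho(G)$.*

*Proof.* Let $w:=\mathrm{tw}(G)$ and $R:=\rho(G)$. The universal cover is infinite and 0-faithful, so $R\ge1$.

We use two standard facts [23, Chapter 12]. A graph of treewidth $w$ has a chordal completion whose cliques have at most $w+1$ nodes. The maximal cliques of a chordal graph are the bags of a tree decomposition. Choose such a completion $H$ of $G$ that is minimal under inclusion.

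A *minimal separator* is a set $S$ such that $G-S$ has two components $C,C'$, each containing a neighbor of every node of $S$. By [24], every inclusion-minimal chordal completion arises by turning some minimal separators of $G$ into cliques. So two distinct nodes in a clique of $H$ are either adjacent in $G$ or lie in a minimal separator $S$ with $|S|\le w+1$. It suffices to show that any two nodes of such an $S$ are at distance at most $2wR$.

Suppose not. Join two nodes of $S$ when their distance is at most $2R$. The resulting graph is disconnected, so $S$ splits into nonempty sets $S_1,S_2$ at distance greater than $2R$.

Set $\phi(i,j):=1$ and $\phi(j,i):=-1$ on links with $i\in C$ and $j\in S_1$, and set $\phi:=0$ on all other links. Let $\tilde G$ have the nodes $(i,n)$ with $n\in\mathbb Z$, and join $(i,n)$ to $(j,n+\phi(i,j))$ whenever $i\sim j$.

There is a closed walk in $G$ that runs from $C$ through a node of $S_1$ into $C'$, and returns through a node of $S_2$. The sum of $\phi$ along it is one. Hence $\tilde G$ is connected, and it is an infinite cover of $G$.

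A ball $B$ of radius $R$ misses $S_1$ or $S_2$. In the first case, $\phi=0$ on the links within $B$, and the sheets are $B\times\{n\}$. In the second case, $\phi(i,j)=\mathbf 1_C(i)-\mathbf 1_C(j)$ on these links, and the sheets are $\{(i,n-\mathbf 1_C(i)):i\in B\}$. In both cases the sheets project isomorphically. So the cover is $R$-faithful, contrary to $R=\rho(G)$. ∎
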